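\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newcommand{\gst}{\geq_{st}}
\newcommand{\lst}{\leq_{st}}

\begin{document}

\title{On the Optimality of Myopic Sensing under the Ouyang--Teneketzis Conditions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a user who, in each time slot, senses one of $N$ independent channels and earns a reward determined by the observed state. The channels are finite Markov chains with a common transition matrix. Ouyang and Teneketzis proved that it is optimal always to sense the stochastically best channel, under four conditions: monotone transitions, ordered initial distributions that are reachable in one transition, a threshold condition on two-step transitions, and sufficiently separated rewards. We give a short, self-contained proof of their theorem under the same conditions. The proof rests on a closed recursion for the effect of cyclically shifting the sensing order. This recursion can be analyzed on its own, and afterwards only neighboring channels need to be exchanged.
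\end{abstract}

\section{Introduction and Literature Survey}

\subsection{Motivation}
Consider a transmitter that has access to $N$ Markovian channels but can observe and use only one at a time. Each choice yields both a reward and information about the future. The myopic policy attends to the reward alone. The unobserved channels keep evolving, so the problem is a restless bandit \cite{whittle}, and there is no general reason for such a policy to be optimal.

Ouyang and Teneketzis \cite{OT} found conditions under which it is optimal for channels with any finite number of states. Their proof is a long simultaneous induction on several families of inequalities. Our purpose is to give a proof that is quick to check and that shows where each condition enters.

\subsection{Related Work}
For two-state channels, Zhao, Krishnamachari and Liu \cite{ZKL} identified the round-robin structure of the myopic policy and proved its optimality for $N=2$. Ahmad et al.\ \cite{ALJZK} treated every $N$ for positively correlated channels. They reduced optimality to the exchange of two neighbors in the sensing order, and they bounded the effect of a cyclic shift by coupling. Related inductive proofs cover several plays per slot \cite{AL} and, under a restriction on the error probability, imperfect observations \cite{LWZ}. These arguments use the fact that a two-state distribution is a single number.

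For multi-state channels, the proof in \cite[Appendix D]{OT} carries five inequalities through one induction. Two concern cyclic shifts of the order (Property 6 there), two concern arbitrary transpositions (Property 7), and one concerns the postponement of a channel (Property 9). The three groups depend on one another.

Later multi-state results \cite{Wang,WCY} treat noisy observations or several plays under other hypotheses; see \cite[Section 7]{NM} for a survey. The argument of Wang \cite{Wang} is short, but it does not yield the theorem of \cite{OT}. For two states with distinct rewards, its separation condition requires $\beta(p_{22}-p_{12})\leq 1/2$, where $\beta$ is the discount factor and $p_{ij}$ are the transition probabilities. No such restriction appears in \cite{OT}. We know of no proof of the full theorem other than that of its authors.

\subsection{Contribution of the Paper}
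We prove Theorem 1 of \cite{OT} under its original conditions, (A1)--(A4) below. The simplification has two sources.
\begin{enumerate}[(i)]
\item The effect of a cyclic shift obeys a closed recursion, and the signs needed to analyze this recursion follow from monotonicity. The shift bounds can therefore be proved first, with no reference to transpositions.
\item Given these bounds, exchanges of neighbors suffice. For every change of state except the one that crosses the threshold, a single two-step expansion settles the exchange. No upper bound for transpositions is carried through the induction.
\end{enumerate}

Much of the framework is borrowed. The reduction to exchanges of neighbors comes from \cite{ALJZK}. The multi-state ordering-based policies, the use of their linearity, and the quantities $U$, $M$ and $h$ come from \cite{OT}. Our inequalities are special cases or variants of properties and intermediate estimates in \cite{OT}, and our treatment of the threshold case adapts the one given there. What is new is the shorter route to these inequalities. All of them are proved below; the only outside fact we use is the standard dynamic programming equation.

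\subsection{Organization}
Section~\ref{sec:model} describes the model. Section~\ref{sec:finite} states the conditions and four properties, and deduces the main theorem. Section~\ref{sec:infinite} treats the infinite horizon, and Section~\ref{sec:conclusion} concludes. The properties are proved in Appendices A--C.

\section{Model and Optimization Problems}\label{sec:model}

\subsection{The Model}
There are $N\geq2$ independent channels (for $N=1$ there is nothing to decide). Each is a Markov chain on $\{1,\dots,K\}$ with transition matrix $P=(p_{ij})$, whose rows are $P_1,\dots,P_K$. Let $\Pi$ be the set of probability mass functions (PMFs) on the states, written as row vectors. The initial PMFs $\pi_0^1,\dots,\pi_0^N$ are known.

At each time $t=0,1,\dots$ a policy selects a channel on the basis of past selections and observations. If that channel is in state $i$, the user observes $i$ and receives $R(t)=R_i$. We write $R$ for the column vector with entries $R_1,\dots,R_K$.

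\subsection{The Optimization Problems}
Let $0<\beta<1$; the case $\beta=1$ is addressed after Theorem~\ref{thm:main}. The problems are
\[
\text{(P1)}\quad \max_g E^g\Big[\sum_{t=0}^{T}\beta^tR(t)\Big],
\qquad\qquad
\text{(P2)}\quad \max_g E^g\Big[\sum_{t=0}^{\infty}\beta^tR(t)\Big].
\]
The list $c=(c_1,\dots,c_N)$ of the conditional PMFs of the channels is an information state. A channel observed in state $i$ next has PMF $P_i$. An unobserved channel with PMF $x$ next has PMF
\[
\bar x:=xP .
\]
On a list, the bar acts on every entry. Let $c_{-k}$ be $c$ with its $k$th entry deleted. The optimal reward $W_n(c)$ over $n$ slots is symmetric in the entries of $c$ and satisfies
\begin{equation}\label{eq:DP}
W_0=0,\qquad
W_n(c)=\max_{1\leq k\leq N}\Big\{c_kR+\beta\sum_{i=1}^K c_k(i)\,W_{n-1}(P_i,\bar c_{-k})\Big\}.
\end{equation}
A policy that always attains the maximum is optimal \cite[Chapter 6]{KV}.

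For a row vector $x$, put $x[i]:=\sum_{j\geq i}x(j)$. For $x,y\in\Pi$, write $x\gst y$ if $x[i]\geq y[i]$ for all $i$. We call $c$ \emph{sorted} if $c_1\gst\dots\gst c_N$.

\begin{definition}
A myopic policy selects, at each time, a channel whose PMF is $\gst$ the PMF of every other channel. Ties may be broken arbitrarily.
\end{definition}

\section{Analysis of the Finite Horizon Problem}\label{sec:finite}

\subsection{Key Assumptions/Conditions}
Let $e_1,\dots,e_K$ be the unit row vectors, and put $d_i:=e_i-e_{i-1}$ for $2\leq i\leq K$. Thus $d_iR=R_i-R_{i-1}$ and $d_iP=P_i-P_{i-1}$. Let $\Omega:=\{xP:x\in\Pi\}$.

Fix a threshold $L\in\{2,\dots,K\}$ and put $p:=P_K[L]$. As in \cite{OT}, the column vectors $U,M$ and the number $h$ are given by
\begin{align}
U_i&=R_i+\beta\,\mathbf 1_{\{i\geq L\}}(P_i-P_{L-1})U,\qquad M=U+\beta pPU,\label{eq:UM}\\
h&=P_KR+\beta\sum_{i<L}p_{Ki}(h-P_iR).\label{eq:h}
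\end{align}
We abbreviate $\kappa:=h-P_{L-1}R$. The conditions of \cite{OT}, which we assume throughout, are the following.
\begin{enumerate}[({A}1)]
\item $P_K\gst P_{K-1}\gst\dots\gst P_1$.
\item The initial PMFs belong to $\Omega$ and are totally ordered by $\gst$.
\item $P_1P\gst P_{L-1}$ and $P_KP\lst P_L$.
\item $d_iR\geq\beta d_iPM\geq\beta d_iPU\geq0$ for $i\neq L$, and $d_LR\geq\beta\kappa\geq0$.
\end{enumerate}

\subsection{Properties of the Channels' Evolution and of the Instantaneous Reward}
An \emph{increment} is a difference $\delta=x-y$ with $x,y\in\Pi$ and $x\gst y$. Each $d_i$ is an increment, and every increment satisfies
\begin{equation}\label{eq:cone}
\delta=\sum_{i=2}^K\delta[i]\,d_i,\qquad 0\leq\delta[i]\leq1 .
\end{equation}
Hence an inequality that is linear in $\delta$ need only be checked for $\delta=d_i$.

\begin{property}\label{P:order}
If $\delta$ is an increment, so is $\bar\delta=\delta P$. If $x\in\Omega$, then $x\lst P_K$ and $P_{L-1}\lst\bar x\lst P_L$.
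\end{property}

So a channel observed in a state $i\geq L$ becomes the best channel, and a channel observed in a state $i<L$ becomes the worst. The other channels keep their order.

\begin{property}\label{P:reward}
For every increment $\delta$ we have $\delta R\geq0$ and $\delta U\geq0$. For every $x\in\Omega$ we have $xR\leq h$.
\end{property}

Both properties are proved in Appendix~\ref{app:basic}.

\subsection{Properties of the Reward Associated with Ordering-based Policies}
Arrange the channels in a list, not necessarily sorted, and use the following rule. Sense the first channel. Keep it in front if its state is at least $L$, and otherwise move it to the back. The expected reward of this rule over $n$ slots is given by $V_0=0$ and
\begin{equation}\label{eq:V}
V_n(x,z)=xR+\beta\sum_{i\geq L}x(i)V_{n-1}(P_i,\bar z)+\beta\sum_{i<L}x(i)V_{n-1}(\bar z,P_i),
\end{equation}
where $x\in\Pi$ and $z\in\Pi^{N-1}$. By induction, $V_n$ is affine in each entry.

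Let $S(x,z):=(z,x)$ be the cyclic shift. Define, for $n\geq0$ in the first line and $n\geq1$ in the others,
\begin{align*}
G_n(c)&:=V_n(c)-V_n(Sc),\\
A_n(c)&:=V_n(c)-\beta V_{n-1}(\bar c),\\
B_n(c)&:=V_n(c)-\beta V_{n-1}(S\bar c).
\end{align*}
These are the losses caused by skipping the first channel, by idling for one slot, and by doing both. Since $\bar x=\sum_ix(i)P_i$, equation \eqref{eq:V} and the definitions give
\begin{align}
A_n(x,z)&=xR-\beta\sum_{i<L}x(i)\,G_{n-1}(P_i,\bar z),\label{eq:A}\\
B_n(x,z)&=xR+\beta\sum_{i\geq L}x(i)\,G_{n-1}(P_i,\bar z),\label{eq:B}\\
G_n(c)&=B_n(c)-A_n(Sc).\label{eq:G}
\end{align}
This is the closed recursion: it determines $G_n$ from $G_{n-1}$, and $V$ no longer appears.

If $F$ is any of these functions and $\delta=x-y$ is an increment, we write
\[
F(\dots,\delta,\dots):=F(\dots,x,\dots)-F(\dots,y,\dots).
\]
This is a linear function of $\delta$. The identities above extend to such lists by subtraction. Note that the term $xR$ in \eqref{eq:V}--\eqref{eq:B} cancels when the increment lies in $z$.

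\begin{property}\label{P:shift}
Let $x\in\Omega$, let $z\in\Omega^{N-1}$, and let $\delta$ be an increment. Let $z^\delta$ be $z$ with any one entry replaced by $\delta$. Then for $n\geq0$,
\begin{equation}\label{eq:Gb}
G_n(\delta,z)\leq\delta U,\qquad G_n(x,z^\delta)\leq0,\qquad G_n(x,z)\geq xR-h,
\end{equation}
and for $n\geq1$,
\begin{gather}
A_n(\delta,z)\geq0,\qquad A_n(x,z^\delta)\geq0,\qquad A_n(x,z)\leq h,\label{eq:Ab}\\
\delta R\leq B_n(\delta,z)\leq\delta U,\qquad -\beta p\,\delta PU\leq B_n(x,z^\delta)\leq0,\qquad B_n(x,z)\geq xR.\label{eq:Bb}
\end{gather}
\end{property}

The central statement is the middle one in \eqref{eq:Gb}: skipping the first channel costs less when a waiting channel improves. The proof is in Appendix~\ref{app:shift}.

\begin{property}\label{P:swap}
Let $n\geq0$ and $y\in\Omega$. Let $u,v,w$ be possibly empty lists over $\Omega$ such that the lists below have length $N$.
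\begin{enumerate}[(i)]
\item $V_n(u,\delta,y,w)\geq V_n(u,y,\delta,w)$ for every increment $\delta$.
\item $V_n(u,y,v,w)\geq V_n(u,v,y,w)-\kappa$, provided that $u$ is nonempty or $y\gst P_{L-1}$.
\end{enumerate}
\end{property}

Part (i) says that an improvement is worth more one place earlier in the list. Part (ii) is auxiliary; it limits what can be gained by postponing a channel. Taking $\delta=x-y$ in (i) and adding $V_n(u,y,y,w)$ to both sides gives
\begin{equation}\label{eq:swap}
V_n(u,x,y,w)\geq V_n(u,y,x,w)\qquad\text{for }x,y\in\Omega\text{ with }x\gst y .
\end{equation}
Property~\ref{P:swap} is proved in Appendix~\ref{app:swap}.

\subsection{Optimality of a Myopic Policy}

\begin{theorem}[Ouyang and Teneketzis \cite{OT}]\label{thm:main}
Under (A1)--(A4), the myopic policy is well defined and is optimal for Problem (P1), for every horizon $T$.
\end{theorem}

\begin{proof}
Let $c\in\Omega^N$ be sorted, and suppose that channel $k$ is observed in state $i$. By Property~\ref{P:order}, the list $(P_i,\bar c_{-k})$ is sorted if $i\geq L$, and the list $(\bar c_{-k},P_i)$ is sorted if $i<L$. By (A2), the PMFs therefore remain in $\Omega$ and totally ordered under every policy. In particular, the myopic policy is well defined.

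We show by induction that $W_n=V_n$ on sorted lists in $\Omega^N$. This is clear for $n=0$. If it holds for $n-1$, then by the preceding paragraph and \eqref{eq:V}, the $k$th term of the maximum in \eqref{eq:DP} equals $V_n(c_k,c_{-k})$. Move $c_k$ past $c_1,\dots,c_{k-1}$, one place at a time. By \eqref{eq:swap},
\[
V_n(c_k,c_{-k})\leq V_n(c),
\]
with equality for $k=1$. Hence $W_n(c)=V_n(c)$, and the myopic choice attains the maximum in \eqref{eq:DP}.
\end{proof}

\emph{Remark.} The theorem also holds for $\beta=1$, provided that $p>0$ and $U$ solves \eqref{eq:UM}, so that (A4) is meaningful. The only step affected is the division by $1-\beta q_L$ in \eqref{eq:uL}. If this factor vanishes, then \eqref{eq:uL} and (A4) force $\kappa=0$, so that $xR\leq h=P_{L-1}R$ on $\Omega$. From time $1$ on, the myopic policy selects a PMF $\gst P_{L-1}$. It therefore earns the largest possible expected reward in every slot.

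\subsection{Discussion}
The recursion \eqref{eq:A}--\eqref{eq:G} is useful once we know that $G_{n-1}(P_i,\bar z)$ is nonpositive for $i<L$ and nonnegative for $i\geq L$. Such signs can be obtained by moving $P_i$ through the list one exchange at a time, as is done in \cite{OT}. The shift bounds then depend on the exchange bounds, which in turn depend on the shift bounds.

We obtain the signs differently. Shifting a list of identical entries changes nothing, so $G_{n-1}(P_i,P_i,\dots,P_i)=0$. Monotonicity in the waiting channels then gives the sign at $(P_i,\bar z)$. As a result, each of Properties 1--4 uses only its predecessors.

The proof also displays the role of each quantity in (A4). The vector $U$ bounds the increments of $B_n$, and the number $h$ bounds $A_n$. The vector $M$ is needed only once, in \eqref{eq:M}, where two bounds on $B_{n-1}$ are added.

\section{The Infinite Horizon Problem}\label{sec:infinite}

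\begin{theorem}[Ouyang and Teneketzis \cite{OT}]
Under (A1)--(A4), with $0<\beta<1$, the myopic policy is optimal for Problem (P2).
\end{theorem}

\begin{proof}
The myopic policy does not depend on $T$. By Theorem~\ref{thm:main}, its expected reward up to time $T$ is at least that of any other policy. The rewards are bounded and $\beta<1$, so we may let $T\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under the conditions of Ouyang and Teneketzis, the optimality of myopic sensing follows from two short inductions performed one after the other. The first concerns only the effect of a cyclic shift, and the second establishes the exchange inequality for neighbors. We have not addressed whether the conditions are necessary.

\appendices

\section{}\label{app:basic}

\begin{proof}[Proof of Property~\ref{P:order}]
By \eqref{eq:cone}, $\delta P=\sum_{i\geq2}\delta[i](P_i-P_{i-1})$, and this vector has nonnegative tail sums by (A1). So multiplication by $P$ preserves $\gst$. Every PMF lies between $e_1$ and $e_K$. Hence every $x\in\Omega$ lies between $P_1$ and $P_K$, and $\bar x$ lies between $P_1P$ and $P_KP$. Now apply (A3).
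\end{proof}

\begin{proof}[Proof of Property~\ref{P:reward}]
By (A4), $d_iR\geq0$ for all $i$, so $\delta R\geq0$. From \eqref{eq:UM},
\begin{equation}\label{eq:dU}
d_iU=d_iR+\beta\,\mathbf 1_{\{i\geq L\}}\,d_iPU .
\end{equation}
By (A4) this is nonnegative for $i\neq L$. For $i=L$, use \eqref{eq:cone} to write $d_LP=\sum_iq_id_i$ with $0\leq q_i\leq1$. Then
\begin{equation}\label{eq:uL}
(1-\beta q_L)\,d_LU=d_LR+\beta\sum_{i\neq L}q_i\,d_iU\geq d_LR\geq0 .
\end{equation}
Thus $d_LU\geq0$ as well, and $\delta U\geq0$. Finally, \eqref{eq:h} gives
\[
\big(1-\beta(1-p)\big)(h-P_KR)=\beta\sum_{i<L}p_{Ki}(P_K-P_i)R\geq0,
\]
so $xR\leq P_KR\leq h$ for $x\in\Omega$.
\end{proof}

\section{}\label{app:shift}

\begin{proof}[Proof of Property~\ref{P:shift}]
Since $G_0=0$, Property~\ref{P:reward} gives \eqref{eq:Gb} for $n=0$. For $n\geq1$, \eqref{eq:Gb} follows at once from \eqref{eq:G}, \eqref{eq:Ab} and \eqref{eq:Bb}. It remains to deduce \eqref{eq:Ab} and \eqref{eq:Bb} from \eqref{eq:Gb} for $G:=G_{n-1}$.

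\emph{An increment in a waiting channel.}
The values of $G$ on the $N$ cyclic shifts of $(\delta,z)$ sum to zero, by telescoping. The value with $\delta$ in front is at most $\delta U$, and all the others are nonpositive. Therefore
\begin{equation}\label{eq:two}
0\leq G(\delta,z)\leq\delta U,\qquad -\delta U\leq G(x,z^\delta)\leq0 .
\end{equation}
Insert the second pair of bounds, with the increment $\bar\delta$, into \eqref{eq:A} and \eqref{eq:B}. Since $x[L]\leq p$, we obtain the middle statements of \eqref{eq:Ab} and \eqref{eq:Bb}.

\emph{An increment in the first channel.}
Put $\gamma_i:=G(P_i,\bar z)$. On $\Omega^N$, the function $G$ is nonincreasing in each entry except the first, and $G(P_i,\dots,P_i)=0$. The entries of $\bar z$ are $\gst P_i$ if $i<L$, and $\lst P_i$ if $i\geq L$. This determines the sign of $\gamma_i$. Together with \eqref{eq:Gb} and \eqref{eq:two}, we have
\begin{equation}\label{eq:gamma}
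P_iR-h\leq\gamma_i\leq0\quad(i<L),\qquad
\gamma_i\geq0\quad(i\geq L),\qquad
0\leq\gamma_i-\gamma_{i-1}\leq d_iPU\quad(i\geq2).
\end{equation}
In particular, $\gamma_{L-1}\geq-\kappa$ and $0\leq\gamma_L\leq d_LPU$. Equations \eqref{eq:A} and \eqref{eq:B} give
\[
\begin{array}{c|ccc}
 & i<L & i=L & i>L\\ \hline
A_n(d_i,z)-d_iR & -\beta(\gamma_i-\gamma_{i-1}) & \beta\gamma_{L-1} & 0\\
B_n(d_i,z)-d_iR & 0 & \beta\gamma_L & \beta(\gamma_i-\gamma_{i-1})
\end{array}
\]
The first row and (A4) yield $A_n(d_i,z)\geq0$. The second row and \eqref{eq:dU} yield $d_iR\leq B_n(d_i,z)\leq d_iU$. By \eqref{eq:cone}, these are the first statements of \eqref{eq:Ab} and \eqref{eq:Bb}.

\emph{No increment.}
By \eqref{eq:B} and \eqref{eq:gamma}, $B_n(x,z)\geq xR$. Since $P_K-x$ is an increment, the monotonicity just proved, \eqref{eq:gamma} and \eqref{eq:h} give
\[
A_n(x,z)\leq A_n(P_K,z)\leq P_KR+\beta\sum_{i<L}p_{Ki}(h-P_iR)=h. \qedhere
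\]
\end{proof}

\section{}\label{app:swap}

\begin{proof}[Proof of Property~\ref{P:swap}]
Both parts hold for $n=0$, because $\kappa\geq0$. Let $n\geq1$, assume both parts for all shorter horizons, and write $V:=V_{n-1}$.

If $u$ is nonempty, the two lists being compared have the same first entry. By \eqref{eq:V}, the difference of their values is then $\beta$ times an average of differences of the same form at horizon $n-1$. In these, $\delta$ becomes the increment $\bar\delta$, and $y$ becomes $\bar y\gst P_{L-1}$. The induction hypothesis gives both parts. So let $u$ be empty.

\emph{Part (ii).}
Expand $V_n(y,v,w)$ by \eqref{eq:V}. By Property~\ref{P:order}, $P_i$ is a largest entry when it is placed in front, and a smallest entry when it is placed at the back. By \eqref{eq:swap} at horizon $n-1$, moving it to the position between $\bar v$ and $\bar w$ cannot increase $V$. Hence
\[
V_n(y,v,w)\geq yR+\beta V(\bar v,\bar y,\bar w)
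=V_n(v,y,w)+yR-A_n(v,y,w)\geq V_n(v,y,w)-\kappa,
\]
where we used $yR\geq P_{L-1}R$ and $A_n\leq h$.

\emph{Part (i) for $\delta=d_i$ with $i\neq L$.}
For $n=1$ the claim is $\delta R\geq0$. For $n\geq2$, apply the definition of $B$ twice:
\begin{align*}
V_n(\delta,y,w)&=B_n(\delta,y,w)+\beta B_{n-1}(\bar y,\bar w,\bar\delta)+\beta^2V_{n-2}(wP^2,\delta P^2,yP^2),\\
V_n(y,\delta,w)&=B_n(y,\delta,w)+\beta B_{n-1}(\bar\delta,\bar w,\bar y)+\beta^2V_{n-2}(wP^2,yP^2,\delta P^2).
\end{align*}
By the induction hypothesis, the last term of the first line is at least the last term of the second. Bounding the other four terms by \eqref{eq:Bb} and using (A4), we get
\begin{equation}\label{eq:M}
V_n(\delta,y,w)-V_n(y,\delta,w)\geq\delta R-\beta\big(\beta p\,\delta P^2U+\delta PU\big)=\delta R-\beta\,\delta PM\geq0 .
\end{equation}

\emph{Part (i) for $\delta=d_L$.}
Put $\varepsilon:=P_L-P_{L-1}$. By \eqref{eq:V} and $\bar y=\sum_jy(j)P_j$,
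\begin{align*}
V_n(d_L,y,w)&=d_LR+\beta\sum_jy(j)\big[V(P_L,P_j,\bar w)-V(P_j,\bar w,P_{L-1})\big],\\
V_n(y,d_L,w)&=\beta\sum_{j\geq L}y(j)V(P_j,\varepsilon,\bar w)+\beta\sum_{j<L}y(j)V(\varepsilon,\bar w,P_j).
\end{align*}
For $j<L$, let $\eta_j$ be the increment $P_{L-1}-P_j$. The difference of the two lines is $d_LR+\beta\sum_jy(j)\Psi_j$, where
\[
\Psi_j=
\begin{cases}
\big[V(\varepsilon,P_j,\bar w)-V(P_j,\varepsilon,\bar w)\big]
+\big[V(P_{L-1},P_j,\bar w)-V(P_j,\bar w,P_{L-1})\big], & j\geq L,\\[3pt]
\big[V(\eta_j,\bar w,P_j)-V(P_j,\bar w,\eta_j)\big]
+\big[V(P_L,P_j,\bar w)-V(P_L,\bar w,P_j)\big], & j<L .
\end{cases}
\]
In both cases the second bracket is at least $-\kappa$, by (ii) at horizon $n-1$. The first bracket is nonnegative. For $j\geq L$ this is (i) at horizon $n-1$. For $j<L$ we have
\[
V(\eta_j,\bar w,P_j)\geq V(\bar w,\eta_j,P_j)\geq V(P_j,\bar w,\eta_j),
\]
first by repeated use of (i), and then because $G_{n-1}(P_j,\bar w,\eta_j)\leq0$ by \eqref{eq:Gb}. Therefore, by (A4),
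\[
V_n(d_L,y,w)-V_n(y,d_L,w)\geq d_LR-\beta\kappa\geq0 .
\]
By \eqref{eq:cone}, part (i) now holds for every increment.
\end{proof}

\begin{thebibliography}{10}

\bibitem{whittle}
P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.

\bibitem{OT}
Y.~Ouyang and D.~Teneketzis, ``On the optimality of myopic sensing in multi-state channels,'' arXiv:1305.6993, 2013. Journal version: \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, 2014. Our numbering and comparisons refer to the arXiv version.

\bibitem{ZKL}
Q.~Zhao, B.~Krishnamachari, and K.~Liu, ``On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance,'' arXiv:0712.0035, 2007.

\bibitem{ALJZK}
S.~H.~A. Ahmad, M.~Liu, T.~Javidi, Q.~Zhao, and B.~Krishnamachari, ``Optimality of myopic sensing in multi-channel opportunistic access,'' arXiv:0811.0637, 2008.

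\bibitem{AL}
S.~H.~A. Ahmad and M.~Liu, ``Multi-channel opportunistic access: A case of restless bandits with multiple plays,'' arXiv:0910.1954, 2009.

\bibitem{LWZ}
K.~Liu, R.~Weber, and C.~Zhang, ``Low-complexity algorithm for restless bandits with imperfect observations,'' arXiv:2108.03812, 2021.

\bibitem{Wang}
K.~Wang, ``Optimality of myopic policy for restless multiarmed bandit with imperfect observation,'' arXiv:1602.00195, 2016.

\bibitem{WCY}
K.~Wang, L.~Chen, and J.~Yu, ``On optimality of myopic policy in multi-channel opportunistic access,'' \emph{IEEE Trans. Commun.}, vol.~65, no.~2, 2017.

\bibitem{NM}
J.~Ni\~no-Mora, ``Markovian restless bandits and index policies: A review,'' \emph{Mathematics}, vol.~11, art.~1639, 2023; arXiv:2601.13045.

\bibitem{KV}
P.~R. Kumar and P.~Varaiya, \emph{Stochastic Systems: Estimation, Identification, and Adaptive Control}. Prentice-Hall, 1986.

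\end{thebibliography}

\end{document}
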